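# Random Teachers for Planar Polynomial Networks Have Nearly Maximal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks with two inputs and a monomial activation of degree $d$ have a full-dimensional function space from width $\lceil (d+1)/2\rceil$ on, but they represent every form only at width $d$. We ask how the volume of the function space grows between these widths, when volume is measured by the inner product that the training data induce. We show that almost all of the growth occurs at the very end. For every data distribution, a random teacher has real rank $d-O(\log d+\log\log\kappa)$, where $\kappa$ is the condition number of the inner product. For Gaussian data we find the exact order: the rank is $d-\Theta(\sqrt{\log d})$. For the Frobenius norm, the real and complex ranks agree with probability $e^{-\Theta(d^2)}$. As a consequence, the teacher-student loss typically has no minimizer throughout almost all of the thick regime.

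## 1 Introduction

A common way to decide whether a network is wide enough is to compare its number of parameters with the number of constraints it must satisfy. This count can predict when the representable targets form a full-dimensional set. It does not say whether that set is large enough for a target to fall in it.

We study this issue for shallow polynomial networks in the plane,
$$
f_{\mathcal W}(x)=\sum_{i=1}^r\alpha_i\,(w_i\cdot x)^d,\qquad \alpha_i\in\mathbb R,\quad w_i,x\in\mathbb R^2 .
$$
Their function space $\mathcal F_r$ consists of the binary forms of real rank at most $r$. Arjevani, Bruna, Kileel, Polak and Trager [1] call $\mathcal F_r$ *thick* if it has positive measure and *filling* if it contains every form. In the plane these properties begin at $r_{\rm thick}=\lceil (d+1)/2\rceil$ and $r_{\rm fill}=d$. The same authors show that the training data enter teacher-student problems through an inner product on forms. An inner product determines a Gaussian measure, which suggests the following question.

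> *How thick is a thick function space, as measured by the data? At what width does it contain a random teacher?*

Qualitative results on this range of widths are well developed. Blekherman [3] proved the conjecture of Comon and Ottaviani [8] that every rank from $r_{\rm thick}$ to $d$ occurs on an open set. The algebraic boundaries of these sets are described in [5], and the forms of rank $d$ in [4, 7]. These works do not estimate volumes. The rank probabilities that we know of concern order-three tensors whose typical ranks differ by one [2, 6].

One quantitative tool is Sylvester's rule: a form that is not a pure power has rank at least its number of real roots [15]. The expected number of real roots is $\sqrt d$ for the Frobenius norm and about $0.58\,d$ for Gaussian data (see [9]). We show that the rank is in fact $(1-o(1))d$ in both cases, and for essentially every other data distribution. Since $d+1$ *fixed* neurons already span all forms, training the hidden layer saves only a logarithmic number of neurons.

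The reason is geometric. Moving one neuron tilts the span of all the neurons in a single normal direction. The directions obtained from different neurons are linearly independent, which is why the parameter count predicts thickness correctly. We prove that they are nevertheless always very nearly dependent.

**Summary of main results.**

- **Volume for arbitrary data:** The set $\mathcal F_{d+1-k}$ has Gaussian measure at most $(d\log 3\kappa)^{Ck}e^{-ck^2}$ (Theorem 1). The bound fails for general inner products (Remark 7).
- **Minima at infinity:** For most teachers and almost all widths in the thick regime, the loss has a positive infimum that is not attained (Corollary 2).
- **Frobenius norm:** The measure of $\mathcal F_{d+1-k}$ is $e^{-\Theta(k^2)}$ for $C\log d\le k\le (d+1)/2$, so the exponent above is optimal (Proposition 6).
- **Gaussian data:** A random teacher has rank $d-\Theta(\sqrt{\log d})$. For $C\log d\le k\le d/2$, the optimal loss at width $d+1-k$ has the same order as with a frozen hidden layer (Theorem 12).

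**Notation and preliminaries.** Let $d\ge2$, and let $V$ be the space of real binary forms of degree $d$. We always write the width as
$$r=d+1-k .$$
A neuron is a form $v(w)=(w\cdot x)^d$. We write $v(\theta)$ when $w=(\cos\theta,\sin\theta)$, and call $\theta\in\mathbb R/\pi\mathbb Z$ its direction. We put $[s,t]=s_1t_2-s_2t_1$ and $\Delta(w_1,\dots,w_r)=\prod_{i<j}[w_i,w_j]$, and we let $w^\perp$ be the rotation of $w$ by $\pi/2$.

The Frobenius inner product satisfies $\langle P,v(w)\rangle_F=P(w)$. Monomials are orthogonal for it, with $\|x_1^ax_2^b\|_F^2=a!\,b!/d!$. Determinants of vectors are taken in an orthonormal basis, and $cl$ denotes Euclidean closure. The letters $c,C$ stand for positive absolute constants that may change between occurrences. "With high probability" refers to $d\to\infty$.

## 2 Random Teachers

**Section overview.** We define the Gaussian measure attached to the data, state the general volume bound, and derive its consequence for the loss landscape. We then describe $cl(\mathcal F_r)$ as a union of linear spaces and prove lower bounds on its volume.

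### 2.1 The volume of the function space

We call an inner product on $V$ *admissible* if it is of one of the two types considered in [1]. These are the Frobenius product, and the products $\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)g(x)]$ that are finite and positive definite. Let $\kappa$ be the ratio of the largest to the smallest value of $\|f\|^2/\|f\|_F^2$.

Let $\gamma$ be the standard Gaussian measure of $(V,\langle\cdot,\cdot\rangle)$. A *random teacher* is a sample $T\sim\gamma$, and its loss is $L(\mathcal W)=\|f_{\mathcal W}-T\|^2$. Since $\mathcal F_r$ is semialgebraic, it has the same measure as its closure.

**Theorem 1.** *For every admissible inner product and every $1\le k\le d$,*
$$\gamma\big(cl(\mathcal F_{d+1-k})\big)\le (d\log 3\kappa)^{Ck}\,e^{-ck^2}.$$

The proof occupies Section 3.

**Corollary 2.** *Let $k_*=C\log(d\log3\kappa)$. With probability at least $1-1/d$, a random teacher has rank greater than $d-k_*$, and for all widths $r_{\rm thick}\le r\le d-k_*$ the infimum of $L$ is positive and not attained. In particular, every minimizing sequence of parameters diverges.*

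*Proof.* Theorem 1 with $k=\lceil k_*\rceil$ shows that, with the stated probability, $T\notin cl(\mathcal F_r)$ for all $r\le d-k_*$. For non-attainment we use the root count of [1, Section 2]. Suppose that $S=f_{\mathcal W}$ is a minimizer. The form $P(w)=\langle S-T,v(w)\rangle$ is nonzero, because the neurons span $V$.

If $S\in\mathcal F_{r-1}$, adding a small multiple of a neuron with $P(w)\ne0$ lowers the loss. Otherwise the $w_i$ have distinct directions and all $\alpha_i\neq0$. Stationarity then makes each $w_i$ a double root of $P$, which is impossible since $2r>d$. ∎

A minimum at infinity is exhibited for a particular teacher in [1], and for an open set of teachers at width two in [10]. Corollary 2 shows that this is the usual situation, even when the student has nearly twice the width that the parameter count requires.

**Example 3.** Attach independent standard Gaussian labels to $d+1$ unit vectors whose directions are $\delta$-separated. Up to scale, the interpolating form is a random teacher for the empirical inner product. Lagrange interpolation gives $\log\kappa=O(d\log(2/\delta))$. So whenever $\delta\ge\exp(-d^{O(1)})$, memorizing the labels takes $d-O(\log d)$ neurons.

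The same bound on the rank holds for any fixed $\mathcal D$ that has a density bounded below on some disk and satisfies $\log\mathbb E|x|^{2d}\le d^{O(1)}$. This covers Gaussian mixtures and the uniform distribution on a square.

### 2.2 Spans of neurons

For a list $w=(w_1,\dots,w_r)$ of nonzero vectors, let
$$U(w)=\{f\in V:\ \partial_{w_1^\perp}\cdots\partial_{w_r^\perp}f=0\}.$$
This subspace has dimension $r$ and depends smoothly on $w$. If the distinct directions $\theta_l$ in $w$ have multiplicities $a_l$, Sylvester's apolarity lemma [12, Section 1.3] says that the forms
$$\partial_\theta^{\,j}v(\theta_l),\qquad 0\le j<a_l, \tag{1}$$
are a basis of $U(w)$. By compactness of the set of directions, $cl(\mathcal F_r)=\bigcup_wU(w)$. In other words, $T\in cl(\mathcal F_r)$ exactly when $T$ is annihilated by a nonzero real-rooted homogeneous operator of order $r$.

It is enough to use lists with few directions. The next lemma is a version of the extreme-point argument for slices of real-rooted polynomials [17].

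**Lemma 4.** *Every $T\in cl(\mathcal F_r)$ lies in some $U(w)$ such that $w$ has at most $k$ distinct directions other than $\theta=0$.*

*Proof.* Among the nonzero real-rooted operators of order $r$ that annihilate $T$, let $a_0$ be the largest multiplicity of the factor $\partial_2$. Consider those of the form $\partial_2^{a_0}G$ with $G$ monic in $\partial_1$. They form a closed set. This set is bounded, since a normalized limit of an unbounded sequence would be divisible by $\partial_2^{a_0+1}$.

Choose $G$ whose coefficient vector has maximal Euclidean norm. Write $G=G_0G_1$, where $G_0$ is monic and has each of the $\ell$ distinct roots of $G$ once. The operators $H$ of order $\ell$ without a $\partial_1^\ell$ term form an $\ell$-dimensional space, and $\partial_2^{a_0}HG_1T=0$ imposes $k$ linear conditions on it. If $\ell>k$, there is a nonzero solution. Both $(G_0\pm\varepsilon H)G_1$ are then real-rooted for small $\varepsilon$, contradicting maximality. ∎

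Our lower bounds on volume come from Gaussian quadrature. Write $T=\sum_j\binom dj\mu_jx_1^{d-j}x_2^j$, and call $(\mu_b,\dots,\mu_{b+2k-1})$ a *window*. We say that it is *positive* if the matrix $(\mu_{b+i+j})_{0\le i,j<k}$ is positive definite.

**Lemma 5.** *If $T$ has a positive window, then $T\in cl(\mathcal F_{d+1-k})$. A centered Gaussian window whose covariance has condition number $e^{O(k)}$ is positive with probability at least $e^{-O(k^2)}$.*

*Proof.* If the window is positive, the functional $t^j\mapsto\mu_{b+j}$ has a monic orthogonal polynomial $\sum_iq_it^i$ of degree $k$ with real roots. The relations $\sum_iq_i\mu_{b+i+j}=0$ for $j<k$ say that $T$ is annihilated by
$$\partial_1^{\,d+1-2k-b}\,\partial_2^{\,b}\sum_iq_i\,\partial_1^{k-i}\partial_2^i .$$

For the second claim, the matrix $\big(\frac12\int_{-1}^1t^{i+j}dt\big)_{i,j<k}$ has least eigenvalue at least $e^{-Ck}$, because the orthonormal Legendre polynomials of degree less than $k$ have coefficients bounded by $e^{Ck}$. Hence the cone of positive windows contains a ball of radius $e^{-Ck}$ inside the unit ball of $\mathbb R^{2k}$. Rescale the covariance so that its least eigenvalue is $1$. The density on the unit ball is then at least $e^{-O(k^2)}$. ∎

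**Proposition 6.** *For the Frobenius norm, $\gamma(\mathcal F_{d+1-k})\ge e^{-Ck^2}$ whenever $1\le k\le(d+1)/2$. With high probability,*
$$d-C\log d\le{\rm rk}(T)\le d-c\sqrt{\log d}.$$

*Proof.* The $\mu_j$ are independent, with variances $\binom dj^{-1}$. If $k\le d/12$, there are at least $\lfloor d/8k\rfloor$ disjoint windows with indices in $[d/3,2d/3]$, each with condition number $e^{O(k)}$. If $k>d/12$, the window $b=0$ has this property. Lemma 5 gives the first claim.

For $k=\lfloor c\sqrt{\log d}\rfloor$, the probability that none of the disjoint windows is positive is at most $(1-e^{-Ck^2})^{\lfloor d/8k\rfloor}$, which tends to zero. The lower bound on the rank is Corollary 2 with $\kappa=1$. ∎

Together with Theorem 1, this shows that the real rank equals the generic complex rank $r_{\rm thick}$ with probability $e^{-\Theta(d^2)}$.

**Remark 7.** Admissibility cannot be dropped. Let $T_0$ have $\mu_j=\frac12\int_{-1}^1t^jdt$. By the proof of Lemma 5, the cone $cl(\mathcal F_{r_{\rm thick}})$ contains Frobenius balls of radius $e^{-Cd}\|T_0\|_F$ around $\pm T_0$. Shrink the Frobenius norm along $T_0$ by a factor $e^{-C'd}$, with $C'$ large. The resulting inner product has $\log\kappa=O(d)$ and $\gamma(\mathcal F_{r_{\rm thick}})\to1$.

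## 3 Arbitrary Data Distributions

**Section overview.** We prove Theorem 1 by estimating the volume swept out by $U(w)$ as the neurons move. We bound separately the determinant of the directions of motion and the speed of the motion. Both estimates rest on one positivity formula.

### 3.1 A positivity formula

By Richter's theorem [16], the $2d+1$ moments of order $2d$ of $\mathcal D$ are also those of a positive measure with at most $2d+1$ atoms. Absorbing the masses into the points, we may assume that a distribution-induced product is $\sum_jf(x_j)g(x_j)$, for at most $2d+1$ nonzero points $x_j\in\mathbb R^2$.

For lists $x,w$ of $r$ vectors, define the polynomial maps
$$\Omega(w)=\frac{v(w_1)\wedge\dots\wedge v(w_r)}{\Delta(w)},\qquad \Psi(x;w)=\frac{\det[(x_j\cdot w_i)^d]}{\Delta(x)\Delta(w)}.$$
Taking divided differences shows that $\Omega(w)$ is a nonzero multiple of the wedge product of the basis (1). So it is a Plücker vector of $U(w)$, even when directions repeat. In the Frobenius and distribution-induced cases respectively,
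$$\langle\Omega(w),\Omega(w')\rangle=\Psi(w;w'),\qquad 
\langle\Omega(w),\Omega(w')\rangle=\sum_{|J|=r}\Delta(x_J)^2\,\Psi(x_J;w)\,\Psi(x_J;w'). \tag{2}$$
The second identity is the Cauchy–Binet formula.

The following is a homogeneous form of an identity of Gross and Richards [11]. We include a short verification.

**Lemma 8.** *Let $1\le r\le d+1$ and $p=d+1-r$. There is a constant $c_{d,r}>0$ such that*
$$\Psi(x;w)=c_{d,r}\int D_Q(x;w)^p\,dQ,\qquad D_Q(x;w)=\frac{\det[Q_{ji}\,(x_j\cdot w_i)]}{\det Q},$$
*where $dQ$ is Haar measure on the $r\times r$ unitary matrices. Each $D_Q$ is real and is linear in each of the $2r$ vectors.*

*Proof.* By homogeneity, take $x_j=(1,a_j)$ and $w_i=(1,b_i)$. With $A={\rm diag}(a)$ and $B={\rm diag}(b)$, we have $D_Q=\det(I+AQBQ^*)$. This is real because $A$ and $QBQ^*$ are Hermitian.

We compare the coefficients of the products of Schur functions $s_\lambda(a)s_\lambda(b)$. By Cauchy–Binet, the coefficient in $\Psi$ is $\prod_i\binom d{\lambda_i+r-i}$. The dual Cauchy identity and the formula $\int s_\lambda(AQBQ^*)\,dQ=s_\lambda(a)s_\lambda(b)/s_\lambda(1^r)$ show that the coefficient in the integral is
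$$\frac{s_{\lambda'}(1^p)}{s_\lambda(1^r)}=\prod_{(i,j)\in\lambda}\frac{p+i-j}{r+j-i}.$$
The two agree up to the factor $c_{d,r}=\prod_{i<r}\binom di$. ∎

### 3.2 Normal directions

For a nonzero vector $t$, let $n(t)$ be a unit vector spanning the line $U(w,t)\cap U(w)^\perp$. Recall that $U(w)^\perp$ has dimension $k$.

**Proposition 9.** *If $k\ge4$ is even, then $|\det(n(t_1),\dots,n(t_k))|\le Ce^{-ck^2}$ for all $w$ and all $t_1,\dots,t_k$.*

This bound does not depend on the data. We deduce it from the next lemma, which is proved by comparing real points with complex ones.

**Lemma 10.** *Let $m\ge2$ be even, and let $E:\mathbb R^2\to\mathbb R^{m+1}$ be a homogeneous polynomial map of degree $m$. Assume that*
$$\langle E(s),E(t)\rangle=\int(s^\top\Gamma t)^m\,d\nu(\Gamma) \tag{3}$$
*for a finite, compactly supported positive measure $\nu$ on real $2\times2$ matrices. If $\|E(t_l)\|\le1$ for $0\le l\le m$, then*
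$$|\det(E(t_0),\dots,E(t_m))|\le Ce^{-cm^2}.$$

*Proof.* The determinant is alternating and has degree $m$ in each vector. It is therefore a constant multiple of $\Delta(t_0,\dots,t_m)$, also for complex arguments. We may assume that it is nonzero.

Change coordinates so that the smallest ellipse containing the points $\pm t_l$ is the unit disk. John's theorem [13] gives weights $c_l\ge0$, supported on the $t_l$ of unit length, with $\sum c_lt_lt_l^\top=I$. Then $\sum c_l=2$ and $\sum_{l,j}c_lc_j[t_l,t_j]^2=2$. Hence two of these unit vectors, say $s$ and $t$, satisfy $[s,t]^2\ge1/2$.

Let $\|\cdot\|_m$ be the norm of $L^m(\nu)$. Since $m$ is even, (3) gives $\|t_l^\top\Gamma t_j\|_m\le1$. The identities
$${\rm tr}\,\Gamma=\sum_lc_l\,t_l^\top\Gamma t_l,\qquad \Gamma_{12}-\Gamma_{21}=\frac{s^\top\Gamma t-t^\top\Gamma s}{[s,t]}$$
show that $\|{\rm tr}\,\Gamma\|_m\le2$ and $\|\Gamma_{12}-\Gamma_{21}\|_m\le2\sqrt2$. Expanding in the basis $s,t$ also gives $\|\Gamma_{ij}\|_m\le C$.

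For $z=(1,{\rm i})/\sqrt2$ we have $4|\bar z^\top\Gamma z|^2=({\rm tr}\,\Gamma)^2+(\Gamma_{12}-\Gamma_{21})^2$, so $\|\bar z^\top\Gamma z\|_m\le\sqrt3$. Put $z_\omega=z+\delta\omega\bar z$ for $|\omega|=1$. If $\delta>0$ is a small absolute constant, then for all real $t$,
$$\|E(z_\omega)\|^2\le1.8^{\,m},\qquad |[z_\omega,t]|\ge\frac{\sqrt{1.9}}2\,|t|,\qquad |[z_\omega,z_{\omega'}]|=\delta|\omega-\omega'|. \tag{4}$$

We will replace $b$ of the real vectors by the $z_\omega$ with $\omega^b=1$. Let $u_l=t_l/|t_l|$ have angle $\theta_l$, so that $2|[u_l,u_j]|=|e^{2{\rm i}\theta_l}-e^{2{\rm i}\theta_j}|$. By Hadamard's inequality for the Vandermonde matrix, the geometric mean of $|[u_l,u_j]|$ over all pairs is at most $(m+1)^{1/m}/2$.

A set $S$ of $b$ indices meets a fixed number of pairs, which lies between $b(m+1-b)$ and $bm$. Averaging logarithms over $S$, we find a choice for which the factors of $|\Delta|$ that involve $S$ have product at most
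$$2^{-b(m+1-b)}(m+1)^b\prod_{l\notin S}|t_l|^b .$$
After the vectors in $S$ are replaced, (4) shows that the corresponding product is at least
$$(\sqrt{1.9}/2)^{b(m+1-b)}\,\delta^{b^2}\prod_{l\notin S}|t_l|^b .$$
Here we used that the mutual distances of the $b$-th roots of unity have product $b^{b/2}\ge1$. The new determinant is at most $1.8^{bm/2}$ by Hadamard's inequality. So the original determinant is at most
$$(1.8/1.9)^{bm/2}\,(2/\delta)^{b^2}\,(m+1)^b .$$
Taking $b=\lfloor\varepsilon m\rfloor$ with $\varepsilon$ small proves the claim for large $m$. For bounded $m$, the determinant is at most $1$. ∎

*Proof of Proposition 9.* Let $w'=(w,t_k)$ and $m=k-2$. The space $H=U(w')^\perp$ has dimension $m+1$. Define $E(t)\in H$ by $\Omega(w',t)=\Omega(w')\wedge E(t)$. Then $E$ is a homogeneous polynomial map of degree $m$, the vector $E(t)$ spans $U(w',t)\cap H$, and
$$\langle E(s),E(t)\rangle=\frac{\langle\Omega(w',s),\Omega(w',t)\rangle}{\|\Omega(w')\|^2}.$$
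Apply (2) and Lemma 8 to these lists of length $r+2$, for which the exponent is $m$. We obtain a representation (3). The bilinear forms in it are $D_Q(w',s;w',t)$ in the Frobenius case, and $D_Q(x_J;w',s)\,D_{Q'}(x_J;w',t)$ in the other case.

Finally, $U(w)^\perp=\mathbb R\,n(t_k)\oplus H$. For $l<k$, the projection of $n(t_l)$ to $H$ is a multiple of $E(t_l)$ of norm at most one. Rescale the $t_l$ so that $\|E(t_l)\|=1$ and apply Lemma 10. ∎

### 3.3 The speed of a moving neuron

The derivative of a smooth family of subspaces $U_\theta$ is a linear map $U_\theta\to V/U_\theta\cong U_\theta^\perp$. We call its operator norm the *speed*. If $\Omega_\theta$ is a Plücker vector of $U_\theta$, the speed is at most $\|\partial_\theta\Omega_\theta\|/\|\Omega_\theta\|$.

**Proposition 11.** *Let $k$ be even. There is a function $\rho$ with $\int_0^\pi\rho\le(d\log3\kappa)^C$ such that, for $w_r=(\cos\theta,\sin\theta)$ and any fixed $w_1,\dots,w_{r-1}$, the speed of $U(w)$ is at most $\rho(\theta)$. For rotationally invariant data, the speed is at most $Cd^2$.*

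*Proof.* For the Frobenius product, $U(w)^\perp$ consists of the multiples $P$ of $\prod_i(w_i^\perp\cdot x)$. At $\theta=0$, differentiating the last factor sends $P$ to $-x_1P/x_2$. The formula for the norms of monomials shows that this increases norms by at most $\sqrt d$. A subspace and its orthogonal complement have the same speed, so the Frobenius speed is at most $\sqrt d$. For any other inner product it is at most $\sqrt{\kappa d}$.

Now let the data points $x_j$ have directions $\varphi_j$. We claim that for any $r$ of them,
$$|\partial_\theta\Psi(x;w)|\le(2d+1)\max_j|\tan(\varphi_j-\theta)|\cdot|\Psi(x;w)| . \tag{5}$$
By rotation, homogeneity and continuity, we may assume that $\theta=0$, that $x_j=(1,a_j)$ with $a_1<\dots<a_r$, and that $w_i=(b_i,1)$ with distinct $b_i$ for $i<r$. Let $F_i(y)=(y+b_i)^d$. Let $D_0$ and $D_1$ be the determinants whose $j$-th rows are
$$(1,F_1(a_j),\dots,F_{r-1}(a_j))\quad\text{and}\quad(a_j,F_1(a_j),\dots,F_{r-1}(a_j)).$$

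Subtracting consecutive rows gives
$$D_0=\int\det[F_i'(y_j)]\;dy_1\cdots dy_{r-1},$$
where the integral is over the box $a_j\le y_j\le a_{j+1}$. The integrand is not identically zero. It has constant sign, by Lemma 8 for $(d-1,r-1)$, because $k$ is even. So it defines a probability law on the box, whose expectation we denote by $\mathbb E$.

Multiplying a determinant by $\sum_j y_j$ gives the sum of the determinants obtained by multiplying one column at a time, entrywise, by $(y_j)$. Also, $yF_i'(y)$ has the primitive $F_i(y)(d\cdot y-b_i)/(d+1)$. Using the column rule inside the integral, and then for $D_0$, we get
$$(d+1)\,\mathbb E\sum y_j=d\Big(\sum a_j-\frac{D_1}{D_0}\Big)-\sum b_i .$$
On the other hand, $x_j\cdot w_r=1+a_j\theta+O(\theta^2)$ and $[w_i,w_r]=-(1-b_i\theta)+O(\theta^2)$. Therefore
$$\frac{\partial_\theta\Psi}{\Psi}=d\,\frac{D_1}{D_0}+\sum b_i=(d+1)\,\mathbb E\Big[\sum a_j-\sum y_j\Big]-\sum a_j .$$
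By interlacing, the quantity in brackets lies in $[a_1,a_r]$. This proves (5).

By (2) and (5), we may take
$$\rho(\theta)=\min\Big\{\sqrt{\kappa d},\ (2d+1)\max_j|\tan(\varphi_j-\theta)|\Big\},$$
whose integral is at most $Cd^2\log(3\kappa d)$. For rotationally invariant data, any $d+1$ equally spaced directions represent the inner product. Choosing them so that $|\cos(\varphi_j-\theta)|\ge1/(d+1)$ for all $j$ gives the last claim. ∎

### 3.4 The volume bound

*Proof of Theorem 1.* By monotonicity in $k$ and the freedom in $C$, we may assume that $k\ge4$ is even. By Lemma 4, it is enough to consider lists in which $\ell\le k$ free directions $\theta_l$ have multiplicities $a_l$ and all other neurons have direction $0$. For fixed multiplicities, the union of the corresponding spaces $U_\theta$ is a smooth image of a manifold of dimension $r+\ell$. It is a null set if $\ell<k$.

For $\ell=k$ there are at most $d^k$ choices of multiplicities. Fix one, and let $A_l:U_\theta\to U_\theta^\perp$ be the derivative with respect to $\theta_l$. The map $(\theta,f)\mapsto f$, where $f\in U_\theta$, has Jacobian $|\det(A_1f,\dots,A_kf)|$. By the area formula, the measure of its image is at most
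$$(2\pi)^{-k/2}\int_{[0,\pi)^k}\mathbb E\,|\det(A_1f,\dots,A_kf)|\;d\theta, \tag{6}$$
where $f$ is a standard Gaussian vector in $U_\theta$.

For almost every $\theta$, the free directions are distinct and nonzero. Let $t_l$ be a vector with direction $\theta_l$. Differentiating the basis (1) in $\theta_l$ gives vectors in $U(w,t_l)$. Hence $A_lf=\lambda_l(f)\,n(t_l)$ for a linear functional $\lambda_l$. Proposition 11 and the chain rule give $\|\lambda_l\|\le a_l\rho(\theta_l)\le d\rho(\theta_l)$.

Hölder's inequality gives $\mathbb E\prod_l|\lambda_l(f)|\le k^{k/2}\prod_l\|\lambda_l\|$. By Proposition 9, (6) is at most
$$Ce^{-ck^2}\Big(d\sqrt k\int_0^\pi\rho\Big)^k .$$
Summing over the multiplicities completes the proof. ∎

## 4 Gaussian Data

**Section overview.** For Gaussian inputs, we determine the order of the number of neurons saved by training the hidden layer. A saving of $k$ neurons is governed by local events of probability $e^{-\Theta(k^2)}$, which can occur at polynomially many places. The threshold is therefore $k^2\asymp\log d$.

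**Theorem 12.** *Let the inner product be induced by a nondegenerate centered Gaussian distribution, or by a rotationally invariant distribution.*

1. *With high probability, $d-C\sqrt{\log d}\le{\rm rk}(T)\le d-c\sqrt{\log d}$.*
2. *If $C\log d\le k\le d/2$, then with high probability the loss at width $d+1-k$ satisfies $ck\le\inf L\le2k$.*

After a linear change of coordinates and a rescaling, $\|f\|^2$ is the mean of $f^2$ on the unit circle. With $Z=x_1+{\rm i}x_2$, a random teacher is
$$T=\sum_{j=0}^d\xi_jZ^j\bar Z^{d-j},\qquad \xi_{d-j}=\bar\xi_j,\qquad \mathbb E\,\xi_j\bar\xi_{j'}=\delta_{jj'} .$$
The $\xi_j$ with $j<d/2$ are independent standard complex Gaussians.

### 4.1 Saving neurons

*Proof of the upper bound on the rank.* Let $k=\lfloor c\sqrt{\log d}\rfloor$ and $N=\lfloor d^{1/3}\rfloor$. We use the window $b=0$ in the coordinate systems rotated by $\varphi_p=\pi p/N$, for $0\le p<N$. By polarization, its entries are
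$$\mu_a^{(p)}=\sum_j\xi_j\,e^{{\rm i}(2j-d)\varphi_p}K_a(j),\qquad 0\le a<2k .$$
Here $K_a(j)$ is the expected product of $a$ draws without replacement from $j$ copies of ${\rm i}$ and $d-j$ copies of $-{\rm i}$. Comparing with draws with replacement gives
$$K_a(j)={\rm i}^a(2j/d-1)^a+O(k^2/d).$$
Using Riemann sums for $p=p'$ and summation by parts for $p\ne p'$, we find
$$\frac{\mathbb E\,\mu_a^{(p)}\mu_{a'}^{(p')}}{d+1}=\delta_{pp'}\,\frac{{\rm i}^{a-a'}}2\int_{-1}^1t^{a+a'}dt+O\Big(\frac{k^2+N}d\Big).$$

The main term is a block diagonal matrix $\Sigma$. Its eigenvalues lie in $[e^{-Ck},2k]$, as in Lemma 5. After conjugation by $\Sigma^{-1/2}$, the error has Hilbert–Schmidt norm at most $e^{Ck}N^2/d=o(1)$. By Pinsker's inequality, the normalized windows are within $o(1)$ in total variation of independent windows with joint covariance $\Sigma$.

By Lemma 5, the probability that none is positive is at most $(1-e^{-Ck^2})^N+o(1)$. This tends to zero if $c$ is small. ∎

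### 4.2 Limits on the saving

For a complex polynomial $P(u)=\sum_jP_ju^j$ of degree at most $d$, define $\widehat P\in\ell^2$ by $\widehat P_j=P_j/\binom dj$ for $j\le d$, and by zero for $j>d$. We write $\xi\cdot y=\sum_{j\le d}\xi_jy_j$. For the coefficient vector $\xi$ of the neuron $v(\theta)$, the number $\xi\cdot\widehat P$ is a nonzero multiple of $P(e^{-2{\rm i}\theta})$.

Let $w$ have directions $\theta_1,\dots,\theta_r$, and put $\zeta_l=-e^{2{\rm i}\theta_l}$. The annihilator of $U(w)$ is then
$$N(w)=\{\widehat{gh}:\deg h<k\},\qquad g(u)=\prod_{l=1}^r(1+\zeta_lu).$$

For $|z|<1$ and $a\ge0$, let $y_a^z\in\ell^2$ be the sequence of Taylor coefficients of
$$\frac{\sqrt{1-|z|^2}}{1-zu}\Big(\frac{u-\bar z}{1-zu}\Big)^a .$$
For fixed $z$ these sequences are orthonormal. This is the Möbius invariance of the Hardy space, familiar from the study of Gaussian power series [14]. The next lemma says that a fixed fraction of $N(w)$ is almost determined by the single number $\sum\zeta_l$.

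**Lemma 13.** *There are absolute constants $c_0,k_0>0$ with the following property. Suppose that $k_0\le k\le d/2$, that $|dz-\sum_l\zeta_l|\le1$, and that $0\le a\le c_0k$. Then $y_a^z$ is within distance $e^{-c_0k}$ of $N(w)$, and its entries with $j\ge d/2$ have total $\ell^2$ norm at most $e^{-c_0k}$.*

The proof is in the appendix.

*Proof of the remaining claims of Theorem 12.* Freezing the hidden layer at $r$ distinct directions gives a loss with distribution $\chi^2_k$. This proves the upper bound in part 2.

For the lower bounds, we may assume that $k$ is even. Put $D={\rm dist}(T,\mathcal F_r)$, $m=\lceil c_0k\rceil$ and $\epsilon=e^{-c_0k}$. Let $\mathcal N$ be the set of lists with at most $k$ nonzero directions, all of which are multiples of $\pi d^{-10}$. Up to order, there are at most $d^{Ck}$ such lists.

Apply Lemma 4 to a point of $cl(\mathcal F_r)$ nearest to $T$, and round the directions. By the last claim of Proposition 11, some $w\in\mathcal N$ satisfies
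$${\rm dist}(T,U(w))\le D+Cd^{-7}\|T\| . \tag{7}$$

For each $w\in\mathcal N$, choose $z\in d^{-1}\mathbb Z[{\rm i}]$ as in Lemma 13. At most $Cd^2$ values of $z$ occur. Extend $(\xi_j)_{j<d/2}$, using fresh randomness, to an infinite sequence $\xi'$ of independent standard complex Gaussians. Then
$$Y(z)=\Big(\sum_j\xi'_j\,y_a^z(j)\Big)_{0\le a<m}$$
is a standard Gaussian vector in $\mathbb C^m$. Consequently
$$\mathbb P\big(\min_z\|Y(z)\|\le\tau\big)\le Cd^2\,\frac{\tau^{2m}}{m!}. \tag{8}$$

Let $\tilde y_a$ be the orthogonal projection of $y_a^z$ to $N(w)$. Bessel's inequality gives
$$\sum_{a<m}|\xi\cdot\tilde y_a|^2\le{\rm dist}(T,U(w))^2 .$$
By Lemma 13, each $Y_a(z)-\xi\cdot\tilde y_a$ is a centered Gaussian variable with $L^2$ norm at most $3\epsilon$. A union bound shows that, with high probability, all these differences are at most $C\epsilon\sqrt{k\log d}$, simultaneously for $w\in\mathcal N$ and $a<m$. Also $\|T\|\le d$ with high probability. Combining these facts with (7), we obtain
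$$\min_z\|Y(z)\|\le D+Cd^{-6}+Ck\sqrt{\log d}\;e^{-c_0k}. \tag{9}$$

First take $k=2\lceil C_1\sqrt{\log d}\rceil$. If $D=0$, the right side of (9) is at most $e^{-c_0k/2}$ for large $d$. By (8), the probability that $D=0$ is at most $Cd^2e^{-c_0^2k^2}+o(1)$. This tends to zero when $C_1$ is large, which proves part 1.

Next take $k\ge C_1\log d$. With $\tau=\sqrt m/e$, the bound in (8) is at most $Cd^2e^{-m}=o(1)$. So (9) gives $D\ge\sqrt m/e-1$ with high probability. Since $\inf L=D^2$, this proves part 2. ∎

## 5 Conclusions

We measured the function spaces of planar polynomial networks with the inner product induced by the data. They become thick at the width predicted by the parameter count, but remain negligible in volume until almost twice that width. In between, a random teacher is typically not representable and has no best student.

Three questions remain open. We do not know whether the doubly logarithmic dependence on $\kappa$ in Corollary 2 can be removed. For the Frobenius norm, we have located $d-{\rm rk}(T)$ only between $\sqrt{\log d}$ and $\log d$, and we expect the former to be the true order. Finally, our proofs are specific to two inputs. In general $r_{\rm fill}\le2r_{\rm thick}$ (see [1]), and it would be interesting to know where the rank of a random teacher falls in this range for three or more inputs.

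## A Proof of Lemma 13

After rotating the variable $u$, we may assume that $z\ge0$. Put $\delta=1-z$ and $M=d\delta$. Since $dz\le r+1$, we have $M\ge k-2$.

We choose the constants in the following order: $A$ large, $\varepsilon$ small, $c_0$ small, and $k_0$ large. Set
$$q=\lfloor\varepsilon k\rfloor,\qquad R=\frac{Aq}M\le\frac1{4A}.$$
Define
$$\beta_a(j)=(1-z^2)^{a+1/2}\binom ja z^{j-a}.$$
The identity $\frac{u-z}{1-zu}=\frac{(1-z^2)u}{1-zu}-z$ gives $y_a^z=\sum_b\binom ab(-z)^{a-b}\beta_b$. The coefficients in this sum have total modulus at most $2^a$. It is therefore enough to prove both claims for each $\beta_a$ with $a\le c_0k$, with the bound $C\sqrt q\,e^{-q}$.

**The approximating polynomial.** Set $\zeta_l=0$ for $r<l\le d-q$, and let $\eta_l=\zeta_l-z$. The hypothesis on $z$ gives
$$\Big|\sum_l\eta_l\Big|\le q+1,\qquad \sum_l|\eta_l|^2\le d(1-z^2)+2\le3M .$$
Hence $G(s)=\prod_{l\le d-q}(1+\eta_ls)$ satisfies
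$$|\log G(s)|\le(q+1)R+3MR^2\le q\qquad\text{for }|s|\le R .$$
Let $h(s)=\sum_{b\le q}h_bs^b$ be the Taylor polynomial of degree $q$ of $s^a/G(s)$. Cauchy's estimates give
$$|h_b|\le e^qR^{a-b},\qquad G(s)h(s)=s^a+\sum_{q<b\le d}H_bs^b,\qquad |H_b|\le e^{3q}R^{a-b}.$$
Substitute $s=u/(1+zu)$ and define
$$P(u)=(1+zu)^dG(s)h(s)=g(u)\sum_{b\le q}h_b\,u^b(1+zu)^{q-b}. \tag{10}$$
Since $q<k$, we have $\widehat P\in N(w)$.

The polynomial $u^b(1+zu)^{d-b}$ corresponds to the sequence
$$B_b(j)=\binom jb z^{j-b}\Big/\binom db\ \le\ (j/d)^b,\qquad j\le d .$$
Thus $\beta_a(j)=\lambda B_a(j)$ for $j\le d$, where $\lambda=(1-z^2)^{a+1/2}\binom da$. Because $a/q$ is small,
$$\lambda R^a\le\sqrt{2\delta}\,\frac{(2Aq)^a}{a!}\le\sqrt\delta\,e^q. \tag{11}$$
We now estimate $\|\beta_a-\lambda\widehat P\|^2$. Write $t=j/d$ and $y=j\delta=tM$.

**Small indices.** If $t\le e^{-5}R$, then
$$|\widehat P_j-B_a(j)|\le e^{3q}R^a\sum_{b>q}e^{-5b}\le R^ae^{-2q}.$$
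There are at most $2Aq/\delta$ such indices. By (11), they contribute at most $2Aq\,e^{-2q}$.

**The tail of $\beta_a$.** The remaining indices have $y>e^{-5}Aq$, and they include all $j\ge d/2$. For these indices,
$$\beta_a(j)\le\sqrt{2\delta}\,\frac{(2y)^a}{a!}\,e^{a-y}\le\sqrt{2\delta}\,(4e)^ae^{-y/2}.$$
For large $A$, the squares sum to at most $Ce^{-2q}$. In particular, this proves the second claim of the lemma.

**The tail of $\widehat P$.** We have $\widehat P_d=0$, so assume that $e^{-5}R<t<1$. Let $\sigma=|\sum\zeta_l|$, and note that $r-\sigma\ge(M-k)_+$. For a suitable phase $\psi_0$,
$$\prod_{l\le r}\big|1-t+t\zeta_le^{{\rm i}(\psi+\psi_0)}\big|\le e^{-t(1-t)(r-\sigma\cos\psi)},\qquad r-\sigma\cos\psi\ge\frac{r-\sigma}2+\frac{r(1-\cos\psi)}4 .$$
Since $r\ge d/2$, the mean of this product over $\psi$ is at most
$$C\big(d\,t(1-t)\big)^{-1/2}\,e^{-t(1-t)(M-k)_+/2}.$$
Stirling's formula gives $\binom djt^j(1-t)^{d-j}\ge c\,(d\,t(1-t))^{-1/2}$. Apply Cauchy's formula to (10) on the circle $|u|=t/(1-t)$. Using $d-r-q\ge k/2$, we obtain
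$$|\widehat P_j|\le Ce^{2q}R^a\,\Phi(t),\qquad \Phi(t)=\max(1,t/R)^q\,(1-t)^{k/2}\,e^{-t(1-t)(M-k)_+/2}.$$

If $t\le1/2$, then $\Phi(t)\le e^{y/A}e^{-y/4}\le e^{-y/8}$.

If $t>1/2$, put $t'=1-t$ and $y'=t'M=(d-j)\delta$. We have $q\le k/4$, $(t'/R)^q\le e^{y'/A}$, and $t'^{\,k/4}\le e^{-k/24}e^{-t'k/4}$. Therefore $\Phi(t)\le e^{-k/24}e^{-y'/8}$.

Summing the two geometric series and using (11), we find that the tail of $\lambda\widehat P$ has squared norm at most
$$Ce^{6q}\big(e^{-e^{-5}Aq/4}+e^{-k/12}\big)\le Ce^{-2q},$$
for $A$ large and $\varepsilon$ small. The three estimates together give $\|\beta_a-\lambda\widehat P\|\le C\sqrt q\,e^{-q}$, as required. ∎
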